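# Existence of the Maximum Likelihood Kernel of a Determinantal Point Process: Necessary and Sufficient Numbers of Samples

Claude

*Autonomous unpublished manuscript*

**Abstract**

The kernel matrix $L$ of a determinantal point process (DPP) on $N$ elements is commonly estimated by maximum likelihood, although the optimum need not be attained. The known sufficient condition for attainment is that the empty set be observed. Even for the identity kernel, this requires a number of samples exponential in $N$.

In this paper, we determine how many samples are needed when the true kernel has spectral norm at most $\kappa$. We prove that $\exp(O(\sqrt\kappa\log^2N))$ samples suffice for the estimator to exist and to have norm less than $2\kappa+1$. We also prove that this is optimal up to the constant in the exponent, for $\kappa$ between a constant and a small power of $N$: with $\exp(c\sqrt\kappa\log^2N)$ samples from a correctly specified model, the estimator can fail to exist with probability tending to one.

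## 1 Introduction

Determinantal point processes describe random subsets whose elements repel each other. They originate in the study of fermions (Macchi, 1975) and are now a standard model of diversity in machine learning (Kulesza & Taskar, 2012). In most applications they are written as L-ensembles, and their kernel matrix is fitted to observed subsets by maximum likelihood (ML).

Since the set of kernels is unbounded, this problem may have no solution. The main theoretical result of Castella & Pesquet (2026, Propositions 1–3) is a set of conditions for a solution to exist. The criterion is coercive if the empty set is one of the samples. If it is not, and if $N=2$, the criterion is non coercive and has no positive definite minimizer. For any $N$, a positive definite minimizer requires each element to be present in some sample and absent from another.

These conditions leave the typical situation undecided. For the identity kernel, the necessary conditions hold after $O(\log N)$ samples, whereas the sufficient one requires about $2^N$. This paper locates the worst-case threshold over kernels of norm at most $\kappa$ at
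$$\exp\big(\Theta(\sqrt\kappa\,\log^2N)\big)$$
samples. The estimator can therefore exist long before the criterion becomes coercive, but no polynomial number of samples guarantees that it does.

### 1.1 Related works

Brunel et al. (2017) proved consistency and convergence rates of the ML estimator for fixed $N$. Their compactness argument uses an event on which all $2^N$ subsets are observed. Friedman et al. (2023) counted critical points of the likelihood, and Grigorescu et al. (2022) showed that maximizing it is $\mathcal{NP}$-hard. Anzai & Hino (2026) studied the population criterion for targets with full support. To our knowledge, neither a subexponential sufficient sample size nor a superpolynomial necessary one was available for the existence problem.

Several of our tools are borrowed. Proposition 2 is a bracketing bound in the manner of Wong & Shen (1995). Proposition 3 is a perturbative form of the method of Anari et al. (2018), who locate the largest root of a polynomial from its first coefficients using Newton's identities and Chebyshev polynomials. Hiding an extreme eigenvalue in the signs of a graph of large girth is also an idea of that work. The role of cycles in identifying the signs of a DPP kernel was established by Urschel et al. (2017). Our graph combines the Ramanujan graphs of Lubotzky et al. (1988) with the generalized Mycielski construction (see Tardif, 2001).

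Indistinguishable kernels do not by themselves prevent the estimator from existing. Most of our work consists in showing that the global optimum selects wrong signs and is then pushed to the boundary of the model.

### 1.2 Organization of the paper

Section 2 states the problem and Section 3 gives the main results. Section 4 describes the kernel used for the lower bound, and Section 5 concludes. All proofs are in the appendices.

**Notation:**

- The ground set is $\mathcal X=\{1,\dots,N\}$ with $N\ge2$. Logarithms are natural.
- $A_T$ is the principal submatrix of $A$ indexed by $T$, and $\|A\|$ is the spectral norm. The Euclidean norm of a vector $x$ is $|x|$.
- A subset $X$ is identified with the vector $s\in\{\pm1\}^N$ equal to $1$ exactly on $X$. We write $S=\mathrm{Diag}(s)$ and $s_T=\prod_{i\in T}s_i$. Expectation for uniform $s$ is $\mathbb E_{\rm u}$.

## 2 Problem statement

### 2.1 Determinantal point processes

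We recall some facts from Kulesza & Taskar (2012). A real symmetric matrix $0\preceq K\preceq I$ defines a law $P_K$ on subsets by $\mathbb P(\mathbf X\supseteq T)=\det K_T$. One has $P_K(X)=|\det(K-I_{X^c})|$, where $I_{X^c}$ is the diagonal projector on the complement of $X$. The complement of $\mathbf X$ has kernel $I-K$. When $K\prec I$, the process is the L-ensemble with kernel $L=K(I-K)^{-1}$. We denote by $d(K,K')$ the total variation distance between $P_K$ and $P_{K'}$.

It will be useful to put $A=2K-I$. The density of $P_K$ with respect to the uniform law is then
$$p_A(s)=\det(I+SA)=\sum_{T\subseteq\mathcal X}\det(A_T)\,s_T. \tag{1}$$
We use (1) for any square matrix $A$, so that $\mathbb E_{\rm u}p_A=1$ always. A real symmetric $A$ is called *admissible* if $\|A\|\le1$.

### 2.2 Maximum likelihood criterion

Let $X_1,\dots,X_n$ be independent samples of the L-ensemble with kernel $L^*\succeq0$ and marginal kernel $K^*$. An ML estimator is a minimizer over $L\succeq0$ of
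$$f_{\rm ML}(L)=\log\det(L+I)-\frac1n\sum_{t=1}^n\log\det L_{X_t}.$$
The log-likelihood ratio
$$\Lambda(K)=\sum_{t=1}^n\log\frac{P_K(X_t)}{P_{K^*}(X_t)}$$
always attains its maximum on $\{0\preceq K\preceq I\}$, and L-ensembles are dense in this set. Hence *an ML estimator exists if and only if some maximizer of $\Lambda$ satisfies $K\prec I$*.

## 3 Existence of the ML estimator

### 3.1 Coercivity

We first observe that coercivity cannot give more than the known sufficient condition (see Appendix A).

**Proposition 1** *For every $N\ge2$, $f_{\rm ML}$ is coercive if and only if one of the samples is empty.*

### 3.2 Sufficient number of samples

**Theorem 1** *Let $\kappa\ge1$, $\alpha\in(0,1)$ and $m=\lceil\sqrt\kappa\log(4N)\rceil$. Suppose that $\|L^*\|\le\kappa$ and*
$$n\ge(34N)^{4m}\,\big(1+\log(1/\alpha)\big).$$
*With probability at least $1-\alpha$, an ML estimator exists and every ML estimator $\hat L$ satisfies $\|\hat L\|<2\kappa+1$. If also $L^*\succeq\kappa^{-1}I$, then $\hat L\succ(2\kappa+1)^{-1}I$ on the same event.*

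For $L^*=I$, the empty set is observed with probability at most $n2^{-N}$. So, for a wide range of $n$, the criterion is typically non coercive and yet has a positive definite minimizer. The behavior known for $N=2$ thus does not extend to large $N$.

The proof in Appendix D combines the next two results, proved in Appendices B and C.

**Proposition 2** *With probability at least $1-\alpha$, all $0\preceq K\preceq I$ satisfy*
$$\Lambda(K)+n\,d(K,K^*)^2\le5N^3+4N^2\log n+2\log(1/\alpha).$$

**Proposition 3** *With $\kappa$ and $m$ as in Theorem 1, if two marginal kernels satisfy $\|K^*\|\le\frac{\kappa}{\kappa+1}$ and $\|K\|\ge\frac{2\kappa+1}{2\kappa+2}$, then $d(K,K^*)\ge(34N)^{-m}$.*

### 3.3 Necessary number of samples

Both factors $\sqrt\kappa$ and $\log^2N$ in the exponent are unavoidable.

**Theorem 2** *There is an absolute constant $c>0$ with the following property. For every $\varepsilon>0$ there exists $n_0$ such that, whenever*
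$$24\le\kappa\le N^c\qquad\text{and}\qquad n_0\le n\le\exp(c\sqrt\kappa\log^2N),$$
*there is a positive definite $L^*$ with $\|L^*\|\le\kappa$ for which, with probability at least $1-\varepsilon$, no ML estimator exists.*

Let $n^*(N,\kappa)$ be the least integer such that, for all $n\ge n^*(N,\kappa)$ and all $\|L^*\|\le\kappa$, an ML estimator exists with probability at least $1/2$. The two theorems give the following.

**Corollary 1** *For large $N$, uniformly in $24\le\kappa\le N^c$, one has $\log n^*(N,\kappa)=\Theta(\sqrt\kappa\log^2N)$.*

The constants have not been optimized, and the proof uses $c=10^{-11}$.

## 4 A kernel for which the optimum is not attained

The true kernel consists of a *core* with $k$ blocks and of many independent *isolated* elements. Each block has two sign patterns that $n$ samples cannot distinguish. The true pattern is admissible, while the other exceeds the constraint by a small amount $\eta$. Fitting the noise between a block and the isolated elements gives one pattern a large random advantage. When the wrong pattern wins, the constraint $K\preceq I$ becomes active.

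### 4.1 The underlying graph

The graph of a symmetric matrix has an edge for each nonzero off-diagonal entry. *Switching* a signing of the edges means conjugating by a diagonal matrix of signs. It changes neither the spectrum nor the principal minors. The following is proved in Appendix E.

**Proposition 4** *Let $r\equiv1\pmod{20}$ be a large enough prime, let $q\ge1$ be odd, and put $\delta=1/(6q^2)$. There is a symmetric matrix $B$ of size $b$, where $\max(r,q^2)\le b\le(qr)^7$, with zero diagonal and entries in $\{0\}\cup[b^{-5},1]$, such that:*

*(i) $1$ is a simple eigenvalue, and the other eigenvalues have modulus at most $1-\delta$;*

*(ii) the shortest odd cycles have length $\ell\ge q\log r$, and on one of them the unit Perron vector has entries at least $1/b$;*

*(iii) every signing with positive product on all 4-cycles can be switched to a constant signing.*

### 4.2 Choice of the parameters

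It suffices to prove Theorem 2 along an arbitrary sequence of allowed triples $(n,N,\kappa)$ with $n\to\infty$. Appendix J reduces to the case $\log N\le(\log n)^{2/3}$, which we assume from now on. Note that $N\to\infty$.

Fix $k$ with $2^{-k}<\varepsilon$. Let $q$ be the largest odd integer not exceeding $\sqrt{\kappa/24}$, so that $q\ge\sqrt\kappa/15$. By the prime number theorem in arithmetic progressions, there is a prime $r\equiv1\pmod{20}$ between $N^{1/20000}$ and $N^{1/10000}$. Take $B$ from Proposition 4 and set
$$M=b^8,\qquad N_{\rm c}=kbM,\qquad R=N-N_{\rm c},\qquad\eta=M^3n^{-1/4}.$$
With $c=10^{-11}$, we have $b\to\infty$ and, eventually,
$$M^{81}\le N=n^{o(1)},\qquad R\ge M^{80},\qquad N_{\rm c}\le M^{5/4},\qquad n\le b^{\ell/2}\le b^b. \tag{2}$$
We write $O^*(n^{-\gamma})$ for a quantity uniformly bounded by $n^{-\gamma+o(1)}$. This notation absorbs fixed powers of $N$.

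Replace each vertex of the graph by a *cluster* of $M$ elements. Let $U\in\mathbb R^{bM\times b}$ have the normalized cluster indicators as columns, and let $C=UBU^\top$. The nonzero entries of $C$ lie in $[b^3M^{-2},M^{-1}]$. For $\sigma\in\{\pm\}^k$, define
$$A_\sigma=\sigma_1C\oplus\dots\oplus\sigma_kC,\qquad 
A(\sigma,H)=\begin{bmatrix}A_\sigma&0\\0&0_R\end{bmatrix}+\eta I+H,\qquad 
H=\begin{bmatrix}H_0&h\\h^\top&H_1\end{bmatrix}.$$
The true parameter is $A^*=A((-,\dots,-),0)$. Its spectrum lies in $[-1+\eta,1-\delta+\eta]$. Hence $L^*=(I+A^*)(I-A^*)^{-1}$ is positive definite, and $\|L^*\|\le4/\delta\le\kappa$.

### 4.3 Splitting the log-likelihood

Let $\mathcal H$ be the set of symmetric $H$ with $|H_{ij}|\le N^3n^{-1/2}$ on the diagonal and on the edges of $A^*$, and $|H_{ij}|\le N^3n^{-1/4}$ elsewhere. For an isolated element $e$, let $h_{a,e}\in\mathbb R^{bM}$ be the part of column $e$ of $h$ that lies in block $a$.

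Denote by $\Lambda(\sigma,H)$ the log-likelihood ratio of $p_{A(\sigma,H)}$ to $p_{A^*}$. Denote by $\Lambda_0(\sigma,H_0)$ the same ratio for the core submatrices and the core parts of the samples.

For a single block, let $\Omega_1$ be the set of sign vectors whose average over each cluster has modulus at most $b^{-2}$. Let $\nu$ be the law on $\Omega_1$ proportional to $p_C+p_{-C}$, and put $G_\pm(s)=(S\pm C)^{-1}$. These are well defined by Lemma 1 in Appendix F. Let $\mathcal E\subseteq L^2(\nu)$ be spanned by the coordinates $s_i$ and the entries of $G_\pm$, so that $\dim\mathcal E\le M^3$. For $x\in\mathbb R^{bM}$ and $z\in\mathcal E$, set
$$Q_\pm(x)=-x^\top G_\pm x,\qquad Y_\pm(z,x)=\langle z,Q_\pm(x)\rangle_\nu-\tfrac12\|Q_\pm(x)\|_\nu^2,\qquad V_\pm(z)=\sup_xY_\pm(z,x).$$

The following expansion is proved in Appendix G.

**Proposition 5** *The samples can be coupled with independent standard Gaussian vectors $Z_{a,e}$ of $\mathcal E$ so that, with probability $1-o(1)$:*

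*(i) every maximizer of the likelihood among admissible matrices is, after switching, of the form $A(\sigma,H)$ with $H\in\mathcal H$;*

*(ii) for a random function $\Lambda_1$ of $H_1$ alone, uniformly in $\sigma$ and $H\in\mathcal H$,*
$$\Lambda(\sigma,H)=\Lambda_0(\sigma,H_0)+\Lambda_1(H_1)+\sum_{a,e}Y_{\sigma_a}(Z_{a,e},n^{1/4}h_{a,e})+o(1); \tag{3}$$

*(iii) when $H_0$ is replaced by $\tau H_0$, the derivative of $\Lambda-\Lambda_0$ at $\tau=1$ is uniformly $o(1)$.*

### 4.4 Behavior of the terms

The isolated elements strongly favor one sign in each block, chosen at random (see Appendix H).

**Proposition 6** *The suprema $V_\pm(z)$ are attained, and maximizers have entries $O(\|z\|_\nu^{1/2})$. For each block $a$,*
$$\mathbb P\Big(\sum_e\big[V_+(Z_{a,e})-V_-(Z_{a,e})\big]\ge M^{21}\Big)\longrightarrow\frac12 .$$

In the core, a wrong sign can be made admissible at a smaller cost than this gain. However, a correction of the required size is never stationary (see Appendix I).

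**Proposition 7** *With probability $1-o(1)$:*

*(i) $\Lambda_0(\sigma,H_0)\le M^4$ whenever $A_\sigma+\eta I+H_0$ is admissible;*

*(ii) for each $\sigma$ with exactly one plus sign, some $H_0$ obeying the bounds of $\mathcal H$ satisfies $\|A_\sigma+\eta I+H_0\|\le1-\eta$ and $\Lambda_0(\sigma,H_0)\ge-O(M^{20})$;*

*(iii) for all $\sigma$ and all $H\in\mathcal H$ with $\|H_0\|\ge\eta$, one has $\frac{d}{d\tau}\Lambda_0(\sigma,\tau H_0)\big|_{\tau=1}\le-1$.*

Theorem 2 is deduced from Propositions 5–7 in Appendix J.

## 5 Conclusion

For kernels of norm at most $\kappa$, the worst-case number of samples required for the ML estimator to exist is $\exp(\Theta(\sqrt\kappa\log^2N))$. Above this threshold, the estimator is bounded without any penalization. Below it, a constraint or a regularization term can be indispensable even when the model is exact. The kernel of Theorem 2 depends on $n$ and has a small least eigenvalue. We have not determined whether the threshold is smaller under the additional assumption $L^*\succeq\kappa^{-1}I$.

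## A Proof of Proposition 1

If a sample is empty, then $f_{\rm ML}(L)\ge\frac1n\log\det(L+I)$, as shown by Castella & Pesquet (2026). Otherwise, take $L=I+\tau\mathbf 1\mathbf 1^\top$. Then $\det L_X=1+\tau|X|$ and $\det(L+I)=2^N(1+\tau N/2)$, so $f_{\rm ML}(L)$ stays bounded as $\tau\to\infty$. ∎

## B Proof of Proposition 2

Since $\|K-I_{X^c}\|\le1$, multilinearity and Hadamard's inequality give $|P_K(X)-P_{K'}(X)|\le N\|K-K'\|$. Take a net $K_1,\dots,K_J$ of the marginal kernels with mesh $2^{-N}/(Nn^2)$ and $J\le(3N2^Nn^2)^{N^2}$. Put $u_j=P_{K_j}+2^{-N}n^{-2}$ and $d_j=d(K_j,K^*)$. For every $K$, some $j$ satisfies $P_K\le u_j$ and $n\,d(K,K^*)^2\le nd_j^2+1$.

The Hellinger affinity of $P_{K_j}$ and $P_{K^*}$ is at most $(1-d_j^2)^{1/2}$. Therefore
$$\sum_X\sqrt{u_j(X)P_{K^*}(X)}\le1-\frac{d_j^2}2+\frac1n.$$
By Markov's inequality and a union bound, with probability at least $1-\alpha$, all $j$ satisfy
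$$\sum_t\log\frac{u_j(X_t)}{P_{K^*}(X_t)}\le2-nd_j^2+2\log(J/\alpha).$$
We conclude with $2\log J\le4N^3+4N^2\log n$ and $3\le N^3$. ∎

## C Proof of Proposition 3

Write $d=d(K,K^*)$. The $j$-th elementary symmetric function of the eigenvalues of $K$ is $e_j(K)=\mathbb E_K\binom{|\mathbf X|}{j}$. Hence $0\le e_j\le N^j/j!$ and $|e_j(K)-e_j(K^*)|\le dN^j/j!$.

The traces $t_j(K)=\operatorname{tr}K^j\in[0,N]$ obey Newton's identities
$$t_j=\sum_{i=1}^{j-1}(-1)^{i-1}e_it_{j-i}+(-1)^{j-1}je_j.$$
By induction, $|t_j(K)-t_j(K^*)|\le(4N)^jd$. Indeed,
$$\sum_{i=1}^{j-1}\frac{N^i}{i!}\big((4N)^{j-i}+N\big)+N^j\le\Big(\mathrm e^{1/4}-1+\frac{\mathrm e}4\Big)(4N)^j\le(4N)^j.$$

Let $\gamma=\kappa/(\kappa+1)\ge1/2$ and $\pi(x)=T_m(2x/\gamma-1)$, where $T_m$ is the Chebyshev polynomial. The roots of $\pi$ are positive, so its coefficients alternate in sign. Thus
$$\operatorname{tr}\pi(K)-\operatorname{tr}\pi(K^*)\le|\pi(-4N)|\,d\le(34N)^md.$$
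On the other hand, $\pi\le1$ on $[0,\gamma]$ and $\pi\ge-1$ on $[0,\infty)$. Since $\cosh(\kappa^{-1/2})\le1+1/\kappa$,
$$\pi(\|K\|)\ge T_m(1+1/\kappa)\ge\cosh(m/\sqrt\kappa)\ge2N.$$
The difference of traces is therefore at least $2N-(N-1)-N=1$. ∎

## D Proof of Theorem 1

Put $D=(34N)^m\ge(34N)^3$. As $n\ge D^4$, we have $\log n\le4n^{1/4}\le4n/D^3$. Each of the three terms in the bound of Proposition 2 is then less than $n/(3D^2)$. On the event of that proposition, $\Lambda(K)\ge0$ implies $d(K,K^*)<1/D$.

By Proposition 3, the nonempty closed set $\{L\succeq0:f_{\rm ML}(L)\le f_{\rm ML}(L^*)\}$ lies in $\{\|L\|<2\kappa+1\}$. The lower semicontinuous function $f_{\rm ML}$ attains its minimum there. The last assertion follows by applying Proposition 3 to $I-K$ and $I-K^*$. ∎

## E Proof of Proposition 4

For primes $r\equiv1\pmod{20}$, Lubotzky et al. (1988) construct a connected non-bipartite 6-regular graph on $r(r^2-1)/2$ vertices. Its girth is at least $2\log_5r$, and its adjacency eigenvalues other than $6$ have modulus at most $2\sqrt5$.

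**Subdivision.** Replace each edge by a path of $q$ edges. The resulting graph $\Gamma$ is connected and non-bipartite, and has $b_0\le\frac32qr^3$ vertices. Its shortest odd cycles have length $\ell\ge q\log r$. Let $B_0$ be its normalized adjacency matrix, which is similar to the random walk matrix. Its eigenvalue $1$ is simple, with a unit eigenvector whose entries are at least $(3b_0)^{-1/2}$.

Let $f$ be an eigenfunction of the walk for another eigenvalue $\lambda$, so that $|\lambda|<1$. Along a subdivided edge, $f_{j+1}=2\lambda f_j-f_{j-1}$. With $U_{q-1}$ the Chebyshev polynomial of the second kind, this gives
$$f_q=T_q(\lambda)f_0+U_{q-1}(\lambda)(f_1-\lambda f_0).$$
If $f$ vanishes on the original vertices, then $U_{q-1}(\lambda)=0$. Otherwise, averaging over the six edges at a vertex shows that $T_q(\lambda)$ is an eigenvalue of the original walk. Both cases are impossible if $|\lambda|=\cos\theta$ with $0<q\theta<0.7$, because $\cos0.7>\sqrt5/3$. Hence $|\lambda|\le\cos(0.7/q)\le1-1/(5q^2)$.

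**Layers.** Take vertices $(u,i)$ for $u\in\Gamma$ and $0\le i\le\ell$, with a copy of $\Gamma$ in layer $0$. Join $(u,i)$ to $(w,i+1)$ whenever $u$ and $w$ are adjacent in $\Gamma$. Add an apex, regarded as layer $\ell+1$, joined to all of layer $\ell$. The number of vertices $b=(\ell+1)b_0+1$ satisfies the stated bounds, since $q\le\ell\le b_0$.

An odd closed walk that avoids the apex projects onto an odd closed walk of $\Gamma$. One that visits the apex must also use an edge of layer $0$. In both cases its length is at least $\ell$.

Extend $B_0$ by giving weight $b^{-4}$ to the new edges, and divide by the largest eigenvalue to obtain $B$. The perturbation has norm at most $b^{-3}$, while the spectral gap is at least $1/(5q^2)\ge1/(5b)$. The eigenvalues thus move by $O(b^{-3})$ and the Perron vector by $O(b^{-2})$. This proves (i), (ii) and the bounds on the entries.

**Signings.** Suppose all 4-cycles are positive. Switch layer $\ell$ so that the edges at the apex are positive. Assume that all edges from layer $i\ge1$ to layer $i+1$ are positive. The upper neighbors of $(u,i-1)$ have a common upper neighbor, namely $(u,i+1)$ or the apex. The upward edges at $(u,i-1)$ therefore share one sign, which we make positive by switching that vertex.

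By induction, all edges between layers are positive. The 4-cycles through $(u,1)$ then show that the edges of layer $0$ at $(u,0)$ share one sign. By connectedness this sign is constant on layer $0$. If it is negative, switching the odd layers makes every edge negative. ∎

## F Auxiliary estimates

Let $\Omega$ be the set of configurations whose $k$ blocks all lie in $\Omega_1$. Let $\mu_*$ be the true law conditioned on $\Omega$. Let $\mu$ be the product of $\nu^{\otimes k}$ and the uniform law on the isolated elements.

**Lemma 1** *(a) Let $\vartheta\in\{0,\eta\}$ and $s\in\Omega_1$. Then $p_{\pm C+\vartheta I}=1+O(b^{-2})$ and $p_{C+\vartheta I}-p_{-C+\vartheta I}=O(n^{-2})$. With $D=(S+\vartheta I)^{-1}$, the matrix $\Xi=U^\top DU$ is diagonal, $\|\Xi\|\le2b^{-2}$, and*
$$(S+\vartheta I\pm C)^{-1}=D\mp DUB(I\pm\Xi B)^{-1}U^\top D \tag{4}$$
*has norm at most $3$.*

*(b) Let $F,F'$ be core matrices with $\|F\|\le1/(2N)$ and $\|F'\|\le n$. For every $s$, the coefficients of order at most $2$ of $\tau\mapsto p_{A_\sigma+F+\tau F'}(s)$ are bounded by $\exp(O(b\log b))$. Any function $g$ with such a bound satisfies $\mathbb E_{\rm u}[1_{\Omega^c}|g|]=O(n^{-10})$. The same holds for a single block.*

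*Proof.* (a) The bound on $\Xi$ follows from $\|D-S\|\le2\eta$, and (4) is the Woodbury identity. Moreover,
$$p_{\pm C+\vartheta I}=\det(I+\vartheta S)\sum_T(\pm1)^{|T|}\det(B_T)\det(\Xi_T).$$
The first factor is $1+O^*(n^{-1/4})$. The terms with $|T|=j$ have total modulus at most $(2/b)^j/j!$. They vanish for odd $j<\ell$, because a nonzero minor of odd size requires an odd cycle. The claims follow since $b^{-\ell}\le n^{-2}$.

(b) The matrix $A_\sigma$ has norm $1$ and rank at most $kb$. For complex $|\tau|\le1/(2Nn)$, Weyl's inequalities for singular values bound the determinant by $(2+1/N)^{kb}(1+1/N)^N$. Cauchy's estimates and (2) give the first claim. The second follows from Hoeffding's inequality, by which $\Omega^c$ has uniform measure at most $2kb\,\mathrm e^{-b^4/2}$. ∎

By (b), all samples lie in $\Omega$ with probability $1-o(1)$. We may therefore take the samples $s^{(1)},\dots,s^{(n)}$ to be independent with law $\mu_*$. We write $\mathbb E_*$ for expectation under $\mu_*$.

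We shall often use the identity $p_{A+F}=p_A\det(I+(S+A)^{-1}F)$. With Lemma 1, it shows that on $\Omega$ the functions $p_{A(\sigma,H)}$, $H\in\mathcal H$, and their core versions are $1+o(1)$, and that
$$d\mu_*/d\mu=1+O^*(n^{-1/4}). \tag{5}$$
Differentiating the identity and using (1) and Lemma 1, we also get, for $\|F\|=n^{o(1)}$,
$$\mathbb E_\nu\big[s_T\operatorname{tr}(G_\pm F)\big]=\tfrac{d}{d\tau}\det\big((\pm C+\tau F)_T\big)\big|_{\tau=0}+O^*(n^{-2}). \tag{6}$$
In particular, $T=\emptyset$ gives $\mathbb E_\nu G_\pm=O^*(n^{-2})$.

**Lemma 2** *Let $\varphi_\theta$ be functions on $\Omega$, indexed by a subset of $[-1,1]^p$ and $n$-Lipschitz in $\theta$ for the supremum norms. With probability $1-o(1)$, uniformly in $\theta$,*
$$\sum_t\big(\varphi_\theta(s^{(t)})-\mathbb E_*\varphi_\theta\big)=O\Big(\sqrt{np\log n}\,\|\varphi_\theta\|_{L^2(\mu_*)}+p\log n\,\|\varphi_\theta\|_\infty+1/n\Big).$$

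*Proof.* Apply Bernstein's inequality with failure probability $2n^{-6p}$ at each point of an $n^{-4}$-net of size at most $(3n^4)^p$. Passing to the nearest point of the net changes $\varphi_\theta$ by at most $n^{-3}$. This proves the claim when $p\log n\le n$, and it is trivial otherwise. ∎

The families used below are indexed by entries of $H$. They meet the Lipschitz condition because the inverses they involve are bounded, so that their derivatives are $N^{O(1)}$.

## G Proof of Proposition 5

**(i)** By Proposition 2 with $\alpha=1/N$, every maximizer $\hat A$ is within total variation distance $d=N^2n^{-1/2}$ of the truth. By (1), $|\det\hat A_T-\det A^*_T|\le2d$ for all $T$. Sets of size one and two give
$$\hat A_{ii}=\eta+O(d),\qquad\hat A_{ij}^2=(A^*_{ij})^2+O(d).$$
Thus $|\hat A_{ij}|=|A_{ij}^*|+O(M^2d)$ on edges, and $\hat A_{ij}=O(\sqrt d)$ for the other pairs. It remains to identify the signs on the edges.

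The graph of $C$ has no triangle, so its 4-cycles have no chord. A 4-cycle with successive weights $w_1,\dots,w_4$ and zero diagonal has determinant
$$w_1^2w_3^2+w_2^2w_4^2-2w_1w_2w_3w_4.$$
Hence the products of $\hat A$ and of $A^*$ along it differ by $O^*(n^{-1/4})$. The latter product is at least $M^{-8}$, so the former is positive.

Let $i,i'$ belong to the same cluster. Positivity of 4-cycles shows that the sign of $\hat A_{ij}\hat A_{i'j}$ does not depend on their neighbor $j$. Switch each element to agree with a fixed representative of its cluster. The sign of an edge then depends only on the two clusters it joins. Proposition 4(iii) makes the signs constant in each block, which proves (i).

**(ii)** Let $S_0,S_1$ be the core and isolated parts of $S$. Put
$$G=(S_0+A_\sigma+\eta I+H_0)^{-1},\qquad F=H_1-h^\top Gh.$$
By the Schur complement formula, $\Lambda-\Lambda_0=\sum_t\psi(s^{(t)})$, where
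$$\psi=\log\det\big(I+(S_1+\eta I)^{-1}F\big).$$
Since $F$ and $\Omega$ depend only on the core, (1) gives $\mathbb E_*\exp\psi=1$.

The diagonal entries of $F$ are $O^*(n^{-1/2})$, and the others are $O^*(n^{-1/4})$. Let $G^a$ denote $G_{\sigma_a}$ evaluated on block $a$, so that $G=\bigoplus_aG^a+O^*(n^{-1/4})$. A second order expansion gives $\psi=\psi_0+O^*(n^{-3/4})$, with
$$\psi_0=\sum_eH_{ee}s_e-\sum_{e<e'}H_{ee'}^2s_es_{e'}-\sum_{a,e}s_e\,h_{a,e}^\top G^ah_{a,e}=O^*(n^{-1/2}).$$
Expanding $\mathbb E_*\exp\psi=1$ and using (5) yields $\mathbb E_*\psi=-\frac12\mathbb E_\mu\psi_0^2+O^*(n^{-5/4})$. Lemma 2 applied to $\psi-\psi_0$ then gives
$$\Lambda-\Lambda_0=\sum_t\big(\psi_0(s^{(t)})-\mathbb E_*\psi_0\big)-\frac n2\,\mathbb E_\mu\psi_0^2+O^*(n^{-1/4}). \tag{7}$$
Since $\mu$ is a product law and $\mathbb E_\nu G_\pm=O^*(n^{-2})$,
$$n\,\mathbb E_\mu\psi_0^2=n\sum_eH_{ee}^2+n\sum_{e<e'}H_{ee'}^4+\sum_{a,e}\|Q_{\sigma_a}(n^{1/4}h_{a,e})\|_\nu^2+o(1).$$
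The terms of (7) that involve only $H_1$ define $\Lambda_1$.

For the remaining random term, collect the entries of $s_eG_\pm$, over all blocks, all $e$ and both signs, in one vector. Let $W$ be the centered sum of this vector over the samples, divided by $\sqrt n$.

Zhai (2018, Theorem 1.1) proves the following. For centered i.i.d. vectors in $\mathbb R^p$ of norm at most $\beta$, the normalized sum is within quadratic Wasserstein distance $5\sqrt p\,\beta(1+\log n)/\sqrt n$ of the Gaussian law with the same covariance. For $W$, this distance is $O^*(n^{-1/2})$.

By (5) and (6), the covariance $\Sigma$ of $W$ is within $O^*(n^{-1/4})$ of the covariance $\Sigma'$ of the vector $W'$ with entries $\langle Z_{a,e},(G_\pm)_{ij}\rangle_\nu$. Since $\|\Sigma^{1/2}-\Sigma'^{1/2}\|\le\|\Sigma-\Sigma'\|^{1/2}$, there is a coupling with $\mathbb E|W-W'|^2=O^*(n^{-1/4})$. Hence $|W-W'|\le n^{-1/10}$ with probability $1-o(1)$. The vectors $n^{1/4}h_{a,e}$ have norm $n^{o(1)}$, so replacing $W$ by $W'$ in (7) gives (3).

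**(iii)** Let a dot denote the derivative at $\tau=1$. We have $\dot F=h^\top GH_0Gh=O^*(n^{-3/4})$, so $\dot\psi=O^*(n^{-3/4})$. Differentiating $\mathbb E_*\exp\psi=1$ gives
$$\mathbb E_*\dot\psi=\mathbb E_*[\dot\psi\,(1-\exp\psi)]=O^*(n^{-5/4}).$$
By Lemma 2, $\sum_t\dot\psi(s^{(t)})=O^*(n^{-1/4})$ uniformly. ∎

## H Proof of Proposition 6

For $x\in\mathbb R^{bM}$, let $w=(x_i^2)_i$, so that $|x|^2\le\sqrt{bM}\,|w|$. By (4),
$$Q_\pm(x)=-\sum_iw_is_i+\rho_\pm(x),\qquad|\rho_\pm(x)|\le2|U^\top Sx|^2.$$
Fourth moments of Rademacher sums give $\|\rho_\pm(x)\|_\nu=O(|x|^2/M)$. By Lemma 1, the Gram matrix of the $s_i$ in $L^2(\nu)$ is $I+O(b^{-2})$ in spectral norm. Therefore $\|Q_\pm(x)\|_\nu=(1+O(b^{-2}))|w|$. Since $Y_\pm(z,0)=0$, and $Y_\pm(z,x)\ge0$ forces $\|Q_\pm(x)\|_\nu\le2\|z\|_\nu$, the first assertion follows.

**Moduli of the maximizers.** Let $Z$ be standard Gaussian in $\mathcal E$. The statements of this paragraph hold with probability $1-o(1)$.

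The vector $(\langle Z,s_i\rangle_\nu)_i$ is within $O(b^{-2}|\xi|)$ of a standard Gaussian vector $\xi$, and $|\xi|\le2\sqrt{bM}$. At each unit vector $x$, the quadratic form $\langle Z,\rho_\pm(x)\rangle_\nu$ is Gaussian with standard deviation $O(1/M)$. A $1/4$-net of the sphere, of size at most $9^{bM}$, bounds the norm of this form by $O(\sqrt{b/M})$. Hence, for all $x$,
$$Y_\pm(Z,x)=-w^\top\xi-\tfrac12|w|^2+O\big(b^{-2}|w|^2+b^{-2}\sqrt{bM}\,|w|+b|w|\big).$$
A maximizer has $|w|=O(\sqrt{bM})$, and in that range the error is $o(M)$. Put $\xi_i^-=\max(-\xi_i,0)$. For $w\ge0$,
$$-w^\top\xi-\tfrac12|w|^2\le\tfrac12|\xi^-|^2-\tfrac12|w-\xi^-|^2,$$
with equality at $w=\xi^-$. Every maximizer, for either sign, thus satisfies $|w-\xi^-|^2=o(M)$. Each cluster contains at least $M/10$ indices with $\xi_i\le-1$. So, if $x$ maximizes $Y_+$ and $x'$ maximizes $Y_-$, each cluster contains an index $i$ with $x_i^2\ge1/2$ and $x_i'^2\ge1/2$.

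**The two optima differ.** Choose such an index in each cluster along an odd cycle. The product of the numbers $x_ix_jx'_ix'_j$ over the edges of the cycle is a nonzero square. As the number of edges is odd, one of these numbers is positive. For that edge, (6) with $F=xx^\top$ and $F=x'x'^\top$ gives
$$\big|\langle Q_+(x)-Q_-(x'),s_is_j\rangle_\nu\big|=2C_{ij}\,|x_ix_j+x'_ix'_j|+O^*(n^{-2})\ge2M^{-2}.$$
The functions $V_\pm$ are convex, and $Q_+(x)$, $Q_-(x')$ are subgradients at $Z$, hence almost surely gradients. With $\Delta=V_+-V_-$, we obtain
$$\mathbb E\|\nabla\Delta(Z)\|_\nu\ge M^{-2}. \tag{8}$$

**The two values differ.** We have $0\le V_\pm(z)\le\frac12\|z\|_\nu^2$. The range of $Q_\pm$ is a cone, so $V_\pm$ is positively homogeneous of degree two. Let $Z'$ be an independent copy of $Z$. The variable
$$V_\pm(Z+\tau Z')-V_\pm(Z)-\tau\langle\nabla V_\pm(Z),Z'\rangle_\nu$$
is nonnegative by convexity. By homogeneity, its mean is $\tau^2\,\mathbb EV_\pm(Z)\le\tau^2M^3/2$. Subtracting the two versions and using (8),
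$$(2+\tau^2)\,\mathbb E|\Delta(Z)|\ge\tau\sqrt{2/\pi}\,M^{-2}-\tau^2M^3.$$
Taking $\tau=M^{-6}$ gives $\mathbb E|\Delta(Z)|\ge M^{-9}$.

**Symmetry.** The law $\nu$ is invariant under $s\mapsto-s$, and $G_-(s)=-G_+(-s)$. The map $\varphi(s)\mapsto-\varphi(-s)$ is thus an isometry of $\mathcal E$ that exchanges $Q_+$ and $Q_-$. Consequently $\Delta(Z)$ is symmetric.

Its standard deviation is at least $M^{-9}$, and $\mathbb E|\Delta(Z)|^3=O(M^9)$. For the sum of $R\ge M^{80}$ copies, the Berry–Esseen error is $O(M^{-4})$ and the standard deviation is at least $M^{31}$. The result follows. ∎

## I Proof of Proposition 7

**(i)** Apply Proposition 2 to the core, of size $N_{\rm c}=kbM$, with $\alpha=1/M$.

**(ii)** On the cycle of Proposition 4(ii), take two vertices that cut it into arcs of lengths $(\ell\pm1)/2$. Any path between them forms an odd closed walk with one of the arcs. Their distance is therefore at least $(\ell-1)/2$.

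In the positive block, choose elements $i,j$ in these two clusters. Let $H_0$ have entries $-\theta$ at $(i,j)$ and $(j,i)$ and zeros elsewhere, with $\theta=M^2\eta$. The unit Perron vector $v$ of $C$ has $v_i,v_j\ge b^{-5}$. Perturbation of a simple eigenvalue gives
$$\lambda_{\max}(C+H_0)=1-2\theta v_iv_j+O(\theta^2/\delta)\le1-2\eta.$$
The least eigenvalue of $C+H_0$ is at least $-1+\delta-\theta$. The other blocks $-C+\eta I$ have norm $1-\eta$. This proves the norm bound.

Let $G=(S+\eta I+C)^{-1}$. Adding $H_0$ multiplies the density by $(1-\theta G_{ij})^2-\theta^2G_{ii}G_{jj}$. In the Neumann series of (4), only terms with at least $(\ell-1)/2$ factors $B$ contribute to $G_{ij}$. Hence
$$G_{ij}=O\big((2b^{-2})^{(\ell-3)/2}\big)=O(1/n).$$
By Lemma 1, the ratio of the new core density to the true one is $1+\omega$, with $\omega=O(\theta^2)$ on $\Omega$ and $\mathbb E_*\omega=O(n^{-10})$. The mean and the variance of $\Lambda_0$ are thus both $O(n\theta^4)=O(M^{20})$. Chebyshev's inequality concludes.

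**(iii)** All functions here depend only on the core, and $\|\cdot\|_2$ is the $L^2$ norm for the uniform law. Lemma 1(b) allows us to insert or remove $1_\Omega$ in the integrals of the polynomials below. Write $p_\tau=p_{A_\sigma+\eta I+\tau H_0}$, let $\dot p$ be its derivative at $\tau=1$, and let $p_*$ be the true core density.

Obtain $H'$ from $H_0$ by deleting its diagonal and its entries on edges. Define
$$g_1=\partial_\tau p_\tau|_{\tau=0},\qquad y=-\sum_{i<j}H_{ij}'^2\,s_is_j,\qquad\chi^2=\|g_1\|_2^2+\|y\|_2^2.$$
Since $\|H_0\|\ge\eta$, some entry of $H_0$ has modulus at least $\eta/N_{\rm c}$. By the definition of $\mathcal H$, it is an entry of $H'$. Therefore
$$n\chi^2\ge n\eta^4/N_{\rm c}^4\ge M^7. \tag{9}$$
If $\{i,j\}$ is not an edge, (1) shows that the coefficient of $s_is_j$ in $g_1$ is $\eta(H_{ii}+H_{jj})=O^*(n^{-3/4})$. Hence $\mathbb E_{\rm u}[g_1y]=o(\chi^2)$.

Let $g_2$ be the coefficient of $\tau^2$ in $p_{A_\sigma+\tau H'}$. Its part of degree at most two in $s$ is $y$. Every minor of $A_\sigma$ of size $l-2$ has modulus at most $M^{-(l-2)}$. Indeed, it either has repeated rows or columns, or equals that factor times a minor of $\bigoplus_a\sigma_aB$, which has norm $1$. By Laplace expansion, for $|T|=l\ge3$, the squared coefficient of $s_T$ in $g_2$ is at most
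$$M^{-2(l-2)}\Big(\sum_{i,j\in T}|H'_{ij}|\Big)^4\le l^6M^{-2(l-2)}\sum_{i,j\in T}H_{ij}'^4.$$
Summing over $T$ gives
$$\|g_2-y\|_2^2\le2\|y\|_2^2\sum_{l\ge3}\frac{l^6}{(l-2)!}\Big(\frac{N_{\rm c}}{M^2}\Big)^{l-2}=o(\chi^2).$$

On $\Omega$, expand $p_\tau=p_0\det(I+\tau GH_0)$, where now $G=(S+A_\sigma+\eta I)^{-1}$. The terms of order at least three, and their derivatives at $\tau=1$, total $O^*(n^{-3/4})$. Replacing $(\eta,H_0)$ by $(0,H')$ changes the quadratic term by $O^*(n^{-3/4})$. Also $p_0=p_*+O(n^{-2})$. Thus, up to errors of $L^2$ norm $o(\chi)$ on $\Omega$,
$$p_1-p_*=g_1+y,\qquad\dot p=g_1+2y.$$

The derivative to be bounded is $\sum_t\varphi(s^{(t)})$ with $\varphi=\dot p/p_1$. Since $\mathbb E_{\rm u}\dot p=0$ and $p_1=1+o(1)$ on $\Omega$,
$$\mathbb E_*\varphi=-\mathbb E_{\rm u}\Big[1_\Omega\frac{\dot p\,(p_1-p_*)}{p_1}\Big]+O(n^{-10})=-\|g_1\|_2^2-2\|y\|_2^2+o(\chi^2)\le-\frac{\chi^2}2.$$
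Moreover, $\|\varphi\|_{L^2(\mu_*)}=O(\chi)$ and $\|\varphi\|_\infty=O^*(n^{-1/4})$. The function $\varphi$ depends on at most $N_{\rm c}^2$ parameters, and $N_{\rm c}^2\log n\le M^3$. Lemma 2 gives, uniformly,
$$\sum_t\varphi(s^{(t)})\le-\tfrac12n\chi^2+O\big(M^{3/2}\sqrt n\,\chi\big)+o(1).$$
By (9), this is eventually at most $-1$. ∎

## J Proof of Theorem 2

**Reduction.** Suppose $\log N>(\log n)^{2/3}$, and let $N'=\lfloor\exp((\log n)^{2/3})\rfloor$. For large $n$, the triple $(n,N',24)$ satisfies the hypotheses of the theorem. Take its kernel and append the diagonal block $(Nn^2)^{-1}I_{N-N'}$. With probability at least $1-1/n$, no appended element is observed.

On that event, restricting a matrix $L\succeq0$ to the first $N'$ elements does not increase the criterion, and extending a matrix by zeros does not change it. A minimizer of the full problem would therefore restrict to a minimizer of the smaller one. This justifies the assumption made in Section 4.2.

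**Admissibility.** Let $H\in\mathcal H$. Then $\|h\|^2=o(\eta)$ and $\|\eta I+H_1\|=o(1)$. Taking a Schur complement gives, for each sign separately,
$$I\pm(A_\sigma+\eta I+H_0)\succeq\eta I\quad\Longrightarrow\quad I\pm A(\sigma,H)\succ0. \tag{10}$$

The sums in Proposition 6 are independent across blocks. Hence, with probability $1-2^{-k}-o(1)$, the following hold together:

- the conclusions of Propositions 5 and 7;
- $\|Z_{a,e}\|_\nu\le N$ for all $a,e$, by Markov's inequality;
- for some block $a$, the sum in Proposition 6 is at least $M^{21}$.

On this event, take any maximizer of the likelihood among admissible matrices. After switching, it is $A(\sigma,H)$ with $H\in\mathcal H$.

**Some sign is wrong.** Suppose that $\sigma=(-,\dots,-)$. Change $\sigma_a$ to $+$, replace $H_0$ by the matrix of Proposition 7(ii), and replace each $n^{1/4}h_{a,e}$ in block $a$ by a maximizer of $Y_+(Z_{a,e},\cdot)$. Keep everything else. The new $H$ belongs to $\mathcal H$, and the new matrix is admissible by (10). By (3) and Proposition 7(i)–(ii), the log-likelihood increases by at least
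$$M^{21}-M^4-O(M^{20})>0.$$
This is a contradiction, so $\sigma$ has a plus sign.

**The constraint is active.** Suppose that $A(\sigma,H)\prec I$. Since $A_\sigma+\eta I$ has the eigenvalue $1+\eta$, we must have $\|H_0\|\ge\eta$.

Replace $H_0$ by $\tau H_0$. The matrix is $\succeq-I$ at $\tau=1$, and also at $\tau=0$ by (10), hence for all $\tau\in[0,1]$. It remains $\prec I$ for $\tau$ near $1$. It is thus admissible for $\tau$ slightly less than $1$. By Propositions 5(iii) and 7(iii), the derivative of the log-likelihood at $\tau=1$ is negative. Decreasing $\tau$ therefore increases the likelihood, which is again a contradiction.

Every maximizer $A$, and hence every maximizer $K=(I+A)/2$, has the eigenvalue $1$. By Section 2.2, no ML estimator exists. Since $2^{-k}<\varepsilon$, the theorem follows. ∎
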